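# The Query Complexity of Normalizing Constrained Submodular Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular point process (SPP), as defined by Iyer and Bilmes, gives each feasible subset of an $n$-element set a probability proportional to a non-negative submodular function $f$. Without constraints, a constant number of random value queries estimates its partition function to any fixed relative error. We study what constraints cost, when the algorithm knows the constraint, may query any set, and pays only for queries.

For monotone $f$ and fixed relative error, the worst-case randomized complexity is $\Theta(\log n/\log\log n)$ under a matroid constraint, and $\Theta(n/\log n)$ under a knapsack or an arbitrary constraint. Both upper bounds come from one estimator. Under any distribution whose nonzero marginals are at least $2^{-R}$, it finds the mean of a monotone $f$ to relative error $\epsilon$ with $O(R/\log R+\epsilon^{-4})$ queries. Plain sampling can need order $2^R$.

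For non-monotone $f$ and arbitrary constraints, every polynomial approximation factor requires $\Omega(n^2/\log n)$ queries. This is tight for polynomial factors of at least $(n+1)^6$, and $O(n^2)$ queries suffice for any fixed relative error. Finally, approximating the multilinear extension of a non-monotone $f$ at a worst-case point, within any fixed factor above one, takes $\Theta(n^2)$ queries.

## 1 Introduction

A function $f:2^V\to\mathbb R$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. It is monotone if $X\subseteq Y$ implies $f(X)\le f(Y)$. Iyer and Bilmes [9] turn a non-negative submodular function and a family $\mathcal C\subseteq 2^V$ of feasible sets into the distribution

$$\mathcal P(X)=\frac{f(X)}{Z_f^{\mathcal C}}\quad(X\in\mathcal C),\qquad Z_f^{\mathcal C}=\sum_{X\in\mathcal C}f(X).$$

Marginals and conditionals are ratios of such sums over subfamilies of $\mathcal C$, so inference rests on approximating $Z_f^{\mathcal C}$.

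In [9], exact computation is shown to need exponentially many queries. Polynomial-factor approximations are given for the unconstrained case, with extensions to cardinality, knapsack and matroid constraints. This paper asks how far those guarantees can be improved.

With randomization, the factor can be brought down to $1+\epsilon$ under every constraint. The number of queries, however, depends strongly on the constraint and on monotonicity, and we prove lower bounds that locate it.

## 2 Constrained Submodular Point Processes

Throughout, $f$ is non-negative and submodular, $n=|V|\ge2$, and logarithms have base two. We use repeatedly that

$$\max\{f(X\cup Y),\,f(X\cap Y)\}\le f(X)+f(Y).\tag{1}$$

It is convenient to allow weighted constraints. Given a distribution $\mu$ on $2^V$, put

$$M=\mathbb E_{X\sim\mu}f(X),\qquad p_u=\Pr_{X\sim\mu}[u\in X].$$

If $\mu$ is uniform on $\mathcal C$, then $Z_f^{\mathcal C}=|\mathcal C|M$. If $\mu$ is a product distribution, then $M$ is the multilinear extension [3] of $f$ at the point $(p_u)_{u\in V}$.

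An algorithm knows $\mu$ and may ask for the exact value of $f$ on any set, feasible or not. An *$\alpha$-approximation* outputs $\hat M$ such that $\hat M\le M\le\alpha\hat M$ with probability at least $2/3$. A *$(1\pm\epsilon)$-estimate*, for $0<\epsilon<1$, has $|\hat M-M|\le\epsilon M$ with probability at least $2/3$. Rescaling turns it into a $\frac{1+\epsilon}{1-\epsilon}$-approximation.

**Existing Work:** The general method of [9] replaces $f$ by a simpler function that approximates it on every set. Such surrogates lose a factor $\tilde\Theta(\sqrt n)$ for monotone functions [8]. The directed-cut surrogate of [5] loses $O(n^2)$ for non-monotone ones.

The unconstrained case is better understood. Feige, Mirrokni and Vondrák [6] prove that $M\ge\frac14\max f$ when $\mu$ is uniform on $2^V$, so $O(\epsilon^{-2})$ samples give a $(1\pm\epsilon)$-estimate. Adamczyk, Ueltzen and Vondrák [1] recently obtained a deterministic estimate for that case, with polynomially many queries for fixed $\epsilon$.

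The inequality of [6] fails under constraints. If $f(X)=\mathbf 1[u\in X]$, plain sampling needs order $1/p_u$ draws, which can be exponential in $n$. We know of no earlier tight bounds for the constrained problem.

Several of our tools are borrowed. Theorem 1 starts from a telescoping sum of the kind used in multilevel Monte Carlo [7, 2], written with submodular mutual information [10]. Querying a union to detect a rare member is the idea behind group queries [12]. Theorem 2 is sensitivity sampling [11] combined with an inequality from [5]. Widely separated scales also appear in lower bounds for submodular minimization [4].

Our contributions are as follows. **1)** We construct submodular functions with quadratically many independently adjustable values, of which each query reveals only one. **2)** We estimate the mean of a monotone function with $O(R/\log R+\epsilon^{-4})$ queries when all nonzero marginals are at least $2^{-R}$. The main step is a truncation inequality (Lemma 3), which lets one measurement control many scales. **3)** We give algorithms for non-monotone functions that match the lower bounds exactly or within a logarithmic factor.

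The table lists the resulting worst-case randomized complexities. Accuracy is a fixed relative error, except in the last row.

| Constraint | Function | Queries |
|---|---|---|
| Cardinality $k$, as $n/k\to\infty$ | monotone | $\Theta\big(\log(n/k)/\log\log(n/k)\big)$ |
| Matroid (bases or independent sets) | monotone | $\Theta(\log n/\log\log n)$ |
| Knapsack, or arbitrary family | monotone | $\Theta(n/\log n)$ |
| Product, or arbitrary distribution | monotone | $\Theta(n)$ |
| Product, or arbitrary distribution | general | $\Theta(n^2)$ |
| Arbitrary family | general | $\Omega(n^2/\log n)$ and $O(n^2)$ |
| Arbitrary family, factor $\alpha\ge(n+1)^6$ | general | $\Theta(n+n^2/\log\alpha)$ |

## 3 Probabilistic Inference

We first describe the hard functions, then give the algorithms, and finally apply both to particular constraints.

### 3.1 Hardness

Give each $u\in V$ two non-negative integer labels, $r(u)$ and $r'(u)$. With $\max\emptyset=0$, define

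$$a(X)=\max_{u\in X}r(u),\qquad b(X)=\max_{u\notin X}r'(u).$$

We say that $X$ lies in the *cell* $(a(X),b(X))$.

Fix $K\ge2$ and a positive sequence $\phi$ with $\phi(s+1)\ge K\phi(s)$. When we specify only finitely many terms of $\phi$, the rest continue with ratio $K$. For any assignment $z$ of numbers in $[1,K/2]$ to the cells, let

$$f_z(X)=z\big(a(X),b(X)\big)\,\phi\big(a(X)+b(X)\big).$$

**Lemma 1.** *Every $f_z$ is positive and submodular. If $r'\equiv0$, it is also monotone.*

*Proof.* Put $g(a,b)=z(a,b)\phi(a+b)$. The growth of $\phi$ makes $g$ increasing in both arguments, which gives the last claim.

Let $X$ and $Y$ lie in the cells $(a,b)$ and $(a',b')$, where $a\ge a'$. Then

$$a(X\cup Y)=a,\quad b(X\cup Y)\le\min(b,b'),\quad a(X\cap Y)\le a',\quad b(X\cap Y)=\max(b,b').$$

Hence

$$f_z(X\cup Y)+f_z(X\cap Y)\le g(a,\min(b,b'))+g(a',\max(b,b')).$$

If $b\le b'$ or $a=a'$, the right side equals $f_z(X)+f_z(Y)$. Otherwise $a>a'$ and $b>b'$. Each term is then at most $\frac K2\phi(a+b-1)$, so their sum is at most $\phi(a+b)\le f_z(X)$. $\square$

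The *mass* of a cell $(a,b)$ is its $\mu$-probability times $\phi(a+b)$. Let $M_0$ be the total mass, which is the mean of $f_z$ for $z\equiv1$.

**Lemma 2.** *Suppose that $P$ cells each have mass greater than $2\alpha M_0/K$. Then every randomized $\alpha$-approximation for the functions $f_z$ needs at least $P/3$ queries.*

*Proof.* Let $f^0$ correspond to $z\equiv1$. For one of the $P$ cells $c$, obtain $f^c$ by raising $z(c)$ to $K/2$. The mean of $f^c$ exceeds $\alpha M_0$.

The output is therefore at most $M_0$ with probability at least $2/3$ on $f^0$, and greater than $M_0$ with probability at least $2/3$ on $f^c$. Runs with the same random bits agree until a set in $c$ is queried. So the run on $f^0$ queries a set in $c$ with probability at least $1/3$. Each query lies in one cell, and summing over $c$ proves the claim. $\square$

### 3.2 Approximation for Monotone Functions

In this subsection $f$ is monotone, and every nonzero $p_u$ is at least $2^{-R}$, where $R\ge2$. Let $V'=\{u:p_u>0\}$. We first note that

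$$f(V')\le2^RM.\tag{2}$$

Indeed, number the elements of $V'$ as $1,2,\dots$. For $X\subseteq V'$, submodularity gives

$$f(X)\ge f(\emptyset)+\sum_{u\in X}\big(f([u])-f([u-1])\big).$$

All the increments are non-negative, so taking expectations proves (2).

**Unions of Samples:** Let $X_1,X_2,\dots$ be independent samples from $\mu$. For a finite nonempty index set $S$, put $F(S)=f(\bigcup_{s\in S}X_s)$, and put $F(\emptyset)=0$. Since $f$ is monotone, non-negative and submodular, $F$ is submodular for every outcome of the samples.

For pairwise disjoint index sets, define

$$I(A;B\mid S)=F(A\cup S)+F(B\cup S)-F(A\cup B\cup S)-F(S)\ge0,$$

and write $I(A;B)=I(A;B\mid\emptyset)$. Expanding both sides verifies the chain rule

$$I(A;B\cup S)=I(A;S)+I(A;B\mid S).\tag{3}$$

In particular, $I(A;B)$ is nondecreasing in each argument.

Let $G(k)=\mathbb E F([k])$. This sequence is concave, because its second differences are the negatives of expected conditional informations. Put $g_j=G(2^j)/2^j$, so that $g_0=M$.

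Write $I_j$ for a random variable distributed as $I(A;B)$ with $|A|=|B|=2^j$. We call $j$ its *level*. Drawing $I_j$ takes three queries, and

$$2^{-j-1}\,\mathbb E I_j=g_j-g_{j+1},\qquad M=g_J+\sum_{j<J}2^{-j-1}\,\mathbb E I_j.\tag{4}$$

By (2), only about $R$ levels matter. We cannot afford to visit all of them, and the mean of one level may come from rare events. The next lemma addresses both difficulties: little is lost by truncating a level at a single observation from a higher level.

**Lemma 3.** *Let $h>j$, and let $I_j$ and $I_h$ be independent. Then*

$$2^{-j-1}\,\mathbb E(I_j-I_h)_+\le2^{1+j-h}\,(g_j-g_{h+1}).$$

*Proof.* Put $k=2^j$ and $L=2^{h-j}$. Take pairwise disjoint index sets $A,B,A_1,\dots,A_L,B_1,\dots,B_L$, each of size $k$. We may set

$$I_j=I(A;B),\qquad I_h=I\Big(\bigcup_iA_i\,;\,\bigcup_iB_i\Big).$$

Let $S_t=B_1\cup\dots\cup B_t$, with $S_0=\emptyset$, and let $D=\mathbb E I(A;S_L)$.

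Fix $t\in\{0,\dots,L-1\}$ and write $y(\cdot)=I(\,\cdot\,;S_t)$. By (3),

$$I(A;B)\le I(A;B\cup S_t)=y(A)+I(A;B\mid S_t).$$

The same bound holds with $y(B)$ in place of $y(A)$. Also $I_h\ge y(A_i)$ for every $i$. Therefore

$$(I_j-I_h)_+\le I(A;B\mid S_t)+\Big(\min\{y(A),y(B)\}-\max_iy(A_i)\Big)_+.\tag{5}$$

The $L+2$ variables $y(A),y(B),y(A_1),\dots,y(A_L)$ are non-negative and exchangeable. For each pair of them, take the positive part of the difference between the smaller of the pair and the largest of the other $L$. At most one of these $\binom{L+2}2$ quantities is positive. That one is at most the second largest variable, and hence at most half the sum of all the variables. By exchangeability, the last term of (5) has expectation at most

$$\frac{\frac12(L+2)\,\mathbb E y(A)}{\binom{L+2}2}=\frac{\mathbb E y(A)}{L+1}\le\frac DL.$$

The first term on the right of (5) has the same expectation as $I(A;B_{t+1}\mid S_t)$. By (3), these expectations sum over $t$ to $D$. Averaging (5) over $t$ thus gives

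$$\mathbb E(I_j-I_h)_+\le 2D/L.$$

Finally, by concavity of $G$ and $g_h\le g_j$,

$$
\begin{aligned}
D&=G(k)-\big(G(Lk+k)-G(Lk)\big)\\
&\le G(k)-\frac{G(2Lk)-G(Lk)}L\\
&=k\,(g_j+g_h-2g_{h+1})\le2k\,(g_j-g_{h+1}).
\end{aligned}
$$

Substituting this bound proves the lemma. $\square$

**Theorem 1.** *Let $f$ be monotone, and suppose that every nonzero marginal of $\mu$ is at least $2^{-R}$, with $R\ge2$. A $(1\pm\epsilon)$-estimate can be computed with $O(R/\log R+\epsilon^{-4})$ queries, made in two rounds.*

*Proof.* Set

$$\ell=\Big\lceil\max\Big\{\log\frac{200}\epsilon,\ \frac{\log R}6\Big\}\Big\rceil,\qquad T=\lceil R/\ell\rceil+1,\qquad J=T\ell.$$

Divide the levels $0,\dots,J-1$ into $T$ bands. Band $t$ consists of the levels with $(t-1)\ell\le j<t\ell$. Let $h_t=(t+1)\ell-1$.

*First round.* For each $t$, draw one copy $\tau_t$ of $I_{h_t}$. For $j$ in band $t$, put $c_j=2^{-j-1}\tau_t$, and let $c=\sum_{j<J}c_j$. If $c=0$, output zero.

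*Second round.* Perform $q=\lceil400\cdot4^\ell/\epsilon^2\rceil$ independent trials. A trial chooses level $j$ with probability $c_j/c$, draws a fresh $I_j$, and returns

$$Y=c\,\frac{\min\{I_j,\tau_t\}}{\tau_t},$$

where $t$ is the band of $j$. Output the average of the trials.

Condition on $\tau=(\tau_1,\dots,\tau_T)$. Then $Y\in[0,c]$, and its mean is

$$M'=\sum_{t=1}^T\ \sum_{j\text{ in band }t}2^{-j-1}\,\mathbb E\big[\min\{I_j,\tau_t\}\mid\tau\big].$$

If $c=0$, then $M'=0$ and the output equals $M'$. By (4), we always have $M'\le M$.

We next bound the loss $M-M'$. Since $J\ge R+\ell$, (2) gives $g_J\le2^{-\ell}M$. Within band $t$, the sum of $2^{1+j-h_t}$ is at most $2^{2-\ell}$. Lemma 3 and (4) therefore give

$$\mathbb E(M-M')\le2^{-\ell}M+2^{2-\ell}\sum_{t=1}^T\big(g_{(t-1)\ell}-g_{(t+1)\ell}\big)\le9\cdot2^{-\ell}M.$$

Within band $t$, the sum of $2^{h_t-j}$ is at most $4^\ell$. The levels $h_t$ are distinct, so (4) also gives

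$$\mathbb E c\le4^\ell\sum_{t=1}^T(g_{h_t}-g_{h_t+1})\le4^\ell M.$$

By Markov's inequality, with probability at least $0.8$ we have both

$$M-M'\le\epsilon M/2\qquad\text{and}\qquad c\le10\cdot4^\ell M.$$

On this event, $Y$ has conditional variance at most $cM'\le10\cdot4^\ell M^2$. By Chebyshev's inequality, the average is within $\epsilon M/2$ of $M'$ with conditional probability at least $0.9$. The overall success probability exceeds $2/3$.

The algorithm makes at most $3T+3q$ queries. Here $T=O(R/\log R)$, and

$$q=O(\epsilon^{-4}+R^{1/3}\epsilon^{-2})=O(\epsilon^{-4}+R^{2/3}).\qquad\square$$

### 3.3 Approximation for General Functions

Add two symbols $\top$ and $\bot$ to the ground set, and write $X^+=X\cup\{\top\}$ for $X\subseteq V$. Say that $X$ *cuts* the ordered pair $(u,v)$ if $u\in X^+$ and $v\notin X^+$. At most $(n+1)^2$ pairs can be cut, and every set cuts $(\top,\bot)$.

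Let $d(e)$ be the probability that $X\sim\mu$ cuts the pair $e$. For a pair that can be cut, let $w(e)$ be the minimum of $f$ over the sets that cut it. Then

$$d(e)\,w(e)\le M.\tag{6}$$

The following inequality is essentially the one behind the directed-cut approximation in [5].

**Lemma 4.** *For every $X\subseteq V$, we have $f(X)\le\sum_{e\text{ cut by }X}w(e)$.*

*Proof.* Let $Y_{uv}\subseteq V$ attain $w(u,v)$. Then

$$X=\bigcup_{u\in X^+}\ \bigcap_{v\notin X^+}Y_{uv}.$$

Apply (1) repeatedly. $\square$

**Theorem 2.** *For every $\mu$, a $(1\pm\epsilon)$-estimate can be computed with $O(n^2/\epsilon^2)$ non-adaptive queries. The bound improves to $O(n/\epsilon^2)$ if $f$ is monotone. It improves to $O(n\log n/\epsilon^2)$ if $\mu$ is uniform on a down-closed family.*

*Proof.* Suppose a positive function $s$, independent of $f$, satisfies $f(X)\le s(X)M$ on the support of $\mu$. Put $S=\mathbb E_\mu s$. Draw $X$ with probability $\mu(X)s(X)/S$, and return $Sf(X)/s(X)$. This variable has mean $M$ and lies in $[0,SM]$. Averaging $\lceil3S/\epsilon^2\rceil$ copies therefore suffices, by Chebyshev's inequality.

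In general, Lemma 4 and (6) let us take

$$s(X)=\sum_{e\text{ cut by }X}1/d(e),\qquad S\le(n+1)^2.$$

For monotone $f$, we have $f(\emptyset)\le M$ and $p_uf(\{u\})\le M$. By (1), we may take $s(X)=1+\sum_{u\in X}1/p_u$, which gives $S\le n+1$.

Now let $\mu$ be uniform on a down-closed family, and fix $u$ with $p_u>0$. Conditioned on $u\in X$, any other element $v$ is present with probability at most $1/2$, because deleting $v$ is an injection. Draw independent samples from this conditional law until their intersection is $\{u\}$. The expected number of draws is at most $\log n+3$. By (1) and Wald's identity,

$$f(\{u\})\le(\log n+3)\,M/p_u.$$

Unconditioned samples give $f(\emptyset)\le(\log n+3)M$ in the same way. We may thus multiply the function $s$ of the monotone case by $\log n+3$. $\square$

A guarantee of the kind proved in [9], an additive $O(\log n)$ error in the log-partition function, can be had with fewer queries and without randomness.

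**Theorem 3.** *Suppose that every nonzero $d(e)$ is at least $2^{-R}$, and let $\alpha\ge(n+1)^6$. There is a deterministic, non-adaptive $\alpha$-approximation with $O(n+nR/\log\alpha)$ queries.*

*Proof.* Put

$$\lambda=\frac{\alpha}{(n+1)^5}\ge\alpha^{1/6},\qquad J=\Big\lceil\frac{R+\log(n+1)}{\log\lambda}\Big\rceil\le2+\frac{6R}{\log\alpha}.$$

For $1\le j\le J$, form the directed graph on $V\cup\{\top,\bot\}$ whose arcs are the pairs with $d(e)<\lambda^{-j}$. For each $u\in V\cup\{\top\}$, consider the set of vertices reachable from $u$. It contains $\top$, since $d(u,\top)=0$. If it avoids $\bot$, it equals $Q_{u,j}^+$ for some $Q_{u,j}\subseteq V$, and we query $Q_{u,j}$. Let

$$\Phi=\max_{u,j}\lambda^{-j}f(Q_{u,j}).$$

Every pair cut by $Q_{u,j}$ has $d(e)\ge\lambda^{-j}$. Lemma 4 and (6) give $\Phi\le(n+1)^2M$.

Conversely, let $e=(u,v)$ have $d(e)>0$. Take the least $j\ge1$ with $(n+1)\lambda^{-j}\le d(e)$. Then $j\le J$ and $d(e)\le(n+1)\lambda^{1-j}$.

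The function $d$ satisfies the triangle inequality, and a simple path has at most $n+1$ arcs. So $v$ is not reachable from $u$ in graph $j$. Neither is $\bot$, since $d(\bot,v)=0$. Thus $Q_{u,j}$ was queried and cuts $e$, which gives

$$d(e)\,w(e)\le(n+1)\lambda\Phi.$$

Taking expectations in Lemma 4 yields $M\le(n+1)^3\lambda\Phi$. Hence $\Phi/(n+1)^2$ is an $\alpha$-approximation. $\square$

### 3.4 Subclasses of Constraints

We now derive the table in Section 2. In each construction $\alpha\ge1$ is given in advance, and all unspecified labels are zero.

#### 3.4.1 Product Distributions

**Proposition 1.** *For every $\alpha$, there are product distributions under which an $\alpha$-approximation needs:*

1. *at least $n^2/12$ queries for general $f$;*
2. *at least $(n+1)/3$ queries for monotone $f$;*
3. *$\Omega(\min\{n,R/\log(\alpha R)\})$ queries for monotone $f$, when all marginals are required to be at least $2^{-R}$, for any given $R\ge2$.*

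*Proof.* Take distinct elements $u_1,\dots,u_N$ and $v_1,\dots,v_{N'}$, with $r(u_i)=i$ and $r'(v_i)=i$. Put

$$P=(N+1)(N'+1),\qquad K=9\alpha P,\qquad\phi(s)=K^s.$$

Independently, include $u_i$ with probability $K^{-i}$, exclude $v_i$ with probability $K^{-i}$, and include every other element with probability $1/2$.

For $0\le a\le N$,

$$\Pr[a(X)=a]=K^{-a}\prod_{i=a+1}^N(1-K^{-i})\in[K^{-a}/2,\ K^{-a}].$$

The same bounds hold for $b(X)$, which is independent of $a(X)$. So each of the $P$ cells has mass in $[1/4,1]$, and $2\alpha M_0/K\le2/9<1/4$. Lemma 2 gives a lower bound of $P/3$.

For part 1, take $N=\lfloor n/2\rfloor$ and $N'=\lceil n/2\rceil$. For part 2, take $N=n$ and $N'=0$. For part 3, take $N'=0$ and

$$N=\min\big\{n,\ \lfloor R/\log(9\alpha(R+1))\rfloor\big\},$$

so that $K^N\le2^R$. $\square$

With Theorem 2, parts 1 and 2 give the two table rows for distributions. With Theorems 1 and 2, part 3 shows that the monotone complexity at fixed relative error is $\Theta(\min\{n,R/\log R\})$, in the worst case over distributions whose nonzero marginals are at least $2^{-R}$.

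#### 3.4.2 Cardinality and Matroid Constraints

**Cardinality Constraints:** Let $\mathcal C=\{X:|X|=k\}$ and $R=\log(n/k)\ge2$. Every marginal equals $2^{-R}$, so Theorem 1 applies.

**Proposition 2.** *Under this constraint, an $\alpha$-approximation for monotone $f$ needs at least $\frac13\lfloor R/\log(17\alpha(R+1))\rfloor$ queries.*

*Proof.* Put $K=17\alpha(R+1)$, $N=\lfloor R/\log K\rfloor$ and $\phi(s)=K^s$. For $1\le i\le N$, give the label $r=i$ to $n_i=\lfloor nK^{-i}/k\rfloor\ge1$ elements. This uses at most $n/(k(K-1))$ elements in total.

Let $Y_i$ count the elements of $X$ with label $i$, and let $Y_{\ge i}$ count those with label at least $i$. Then

$$\mathbb E Y_i=kn_i/n\in[K^{-i}/2,\ K^{-i}],$$

and

$$Y_i-Y_i(Y_{\ge i}-1)\le\mathbf 1[a(X)=i]\le Y_i.$$

Two given elements are both present with probability at most $(k/n)^2$. Hence

$$\mathbb E\big[Y_i(Y_{\ge i}-1)\big]\le\frac{\mathbb E Y_i}{K-1}\le\frac{\mathbb E Y_i}2.$$

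The cells $(1,0),\dots,(N,0)$ therefore have masses in $[1/4,1]$, and the cell $(0,0)$ has mass at most one. Since $2\alpha M_0/K\le2/17<1/4$, Lemma 2 applies. $\square$

**Matroid Constraints:** Let $\mathcal C$ consist of the independent sets, or the bases, of a matroid, and let $u$ be a non-loop. Map each $X\in\mathcal C$ that avoids $u$ to a member of $\mathcal C$ of the form $X+u$ or $X+u-v$. Each image has at most $n$ preimages, so $p_u\ge1/(n+1)$. Theorem 1 gives $O(\log n/\log\log n+\epsilon^{-4})$ queries for monotone $f$.

Proposition 2 with $k=1$ gives the matching lower bound for bases. For independent sets, add $\emptyset$ to that family. The $N$ cells used there still have masses in $[1/8,1]$, and $1/8>2/17$, so the same proof applies.

#### 3.4.3 Knapsack Constraints and Arbitrary Families

Under the uniform distribution on any family, every nonzero probability is at least $2^{-n}$. So Theorems 1 and 3 apply with $R=n$. We match them with two explicit families.

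Write $\beta_m(t)=\sum_{i\le t}\binom mi$. Since $\binom mi\ge3\binom m{i-1}$ for $1\le i\le m/4$, we have

$$\beta_m(t)\ge2^L\beta_m(t-L)\qquad\text{for integers }0\le L\le t\le m/4.\tag{7}$$

**Proposition 3.** *For every $\alpha$, there is a knapsack constraint under which an $\alpha$-approximation for monotone $f$ needs $\Omega(n/\log(\alpha n))$ queries.*

*Proof.* Put

$$m=\lfloor n/2\rfloor,\qquad L=\lceil\log(3\alpha n)\rceil,\qquad K=2^L,\qquad N=\lfloor m/(4L)\rfloor.$$

The knapsack has capacity $2m$. There are $m$ elements of weight one, and elements $u_1,\dots,u_N$ with weights $2m-(N-i)L$ and labels $r(u_i)=i$. Any remaining elements have weight $2m+1$.

No two of the $u_i$ fit together. Thus the cell $(0,0)$ contains $\omega_0=2^m$ feasible sets, and the cell $(i,0)$ contains $\omega_i=\beta_m((N-i)L)$. By (7), and $2^m\ge\beta_m(NL)$, the sequence $\phi(i)=1/\omega_i$ grows by a factor of at least $K$ at each step.

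All $N+1$ cells have equal mass, and $K>2\alpha(N+1)$. Lemma 2 gives a lower bound of $(N+1)/3$. $\square$

The quadratic bound needs more care. A geometric distribution on a full $N\times N$ array of cells has probability ratios as large as $K^{2N}$, while a family has at most $2^n$ members. Such an array would give only $n^2/\log^2n$ cells. We use a long diagonal band instead.

**Proposition 4.** *For every $\alpha$ and $n\ge6$, there is a family defined by one knapsack constraint and two cardinality equations under which an $\alpha$-approximation for general $f$ needs $\Omega(n+n^2/\log(\alpha n))$ queries.*

*Proof.* Put

$$N=\lfloor n/3\rfloor,\quad m=n-2N,\quad L=\lceil\log(3\alpha n^2)\rceil,\quad K=2^L,\quad J=1+\lfloor m/(4L)\rfloor.$$

Then $J\le N$. The ground set consists of:

- elements $u_1,\dots,u_N$, where $u_a$ has weight $aL$ and label $r(u_a)=a$;
- elements $v_1,\dots,v_N$, where $v_b$ has weight $(N-b)L$ and label $r'(v_b)=b$;
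- $m$ elements of weight one.

A feasible set contains exactly one $u_a$ and all but one of the $v_b$. Its weight is at most $JL$ plus the total weight of $v_1,\dots,v_N$.

Consider a set that contains $u_a$ and omits $v_b$, and satisfies the two equations. It lies in the cell $(a,b)$, and it is feasible exactly when it has at most $(N+J-a-b)L$ unit elements. For $s=a+b\le N+J$, this cell therefore contains

$$\omega(s)=\beta_m\big((N+J-s)L\big)$$

feasible sets. For larger $s$ it contains none. Define

$$
\phi(s)=
\begin{cases}
2^{-m}K^{s-N-1},&s\le N,\\
1/\omega(s),&N<s\le N+J.
\end{cases}
$$

The growth condition on $\phi$ holds inside the second range by (7), since $(J-1)L\le m/4$. It holds at $s=N$ because $\omega(N+1)\le2^m$.

At most $N^2$ cells contain feasible sets, and each has mass at most $1/|\mathcal C|$. The cells with $1\le a,b\le N$ and $N<a+b\le N+J$ have mass exactly $1/|\mathcal C|$. Their number is

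$$\sum_{i=0}^{J-1}(N-i)\ge NJ/2.$$

Since $K>2\alpha N^2$, Lemma 2 gives a lower bound of $NJ/6$. $\square$

Theorem 1 and Proposition 3 give $\Theta(n/\log n)$ for monotone functions at fixed relative error. Theorems 2 and 3 and Proposition 4 give the last two rows of the table.

## 4 Discussion

For monotone functions under a worst-case constraint, the polynomial factor in [9] saves no queries over randomized estimation. Any fixed relative error and any polynomial factor both cost $\Theta(n/\log n)$. Dropping monotonicity raises the cost to nearly quadratic, even for a constraint whose feasible sets are easy to count. The upper bounds for arbitrary families also cover the generalized partition function $Z_f^{\mathcal C}(A,B)$ of [9], which is a sum over the family $\{X\in\mathcal C:A\subseteq X\subseteq B\}$.

Our bounds count queries to $f$ and ignore the cost of handling $\mu$. A direct implementation of Theorem 1 draws $2^R\operatorname{poly}(R,1/\epsilon)$ samples. This is polynomial in $n$ and $1/\epsilon$ for cardinality and matroid constraints, but it can be exponential for other families.

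Three gaps remain. For non-monotone functions on arbitrary families, a factor of $\log n$ separates our bounds when the approximation factor is below $(n+1)^6$. For non-monotone functions on down-closed families, the complexity at fixed relative error lies between $\Omega(n/\log n)$ and $O(n\log n)$, and our lower bound for matroids is much smaller. Finally, we have not optimized the dependence on $\epsilon$.
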